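# Isoseparation and the rigidity of updating rules

Claude

*Autonomous unpublished manuscript*

**Abstract** Bayesian updating, tempering by a power in $(0,1)$ and marginalization never increase the local density ratio separations of Smith and Rigat. This paper asks which other operations on priors share this property. We allow any map from the positive continuous densities on $\mathbb R^k$ to the positive continuous functions, without assuming that the map itself is continuous or measurable. Let $k\ge2$, and suppose that priors which are proportional on a ball of a fixed radius always have images with separation at most $\varepsilon$ on that ball. We prove that the map is then within $12\varepsilon$ of one tempered Bayes update on all balls of that radius. In particular, isoseparation at a single radius characterizes Bayes' rule among maps with integrable values. For $k\ge2$ we also determine all maps preserving Hölder bounds on local separations over every bounded family of balls, and all ways of eliminating a nuisance parameter with compact range without increasing local separations. For $k=1$ there are further maps that increase no separation on an interval. We classify them by a discount function of bounded variation and find their exact contraction coefficients.

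**Keywords** Density ratio class · Hilbert projective metric · Hyers–Ulam stability · Local robustness · Logarithmic pool · Power steady model

## 1 Introduction

Studies of Bayesian robustness usually fix the operations to be applied to a prior and look for neighborhoods that behave well under them. DeRobertis (1978) observed that the density ratio separation is unchanged by Bayesian updating. Wasserman (1992) characterized the associated classes of priors by their invariance properties. Smith and Rigat (2012) localized this separation and used it to bound the variation distance between posteriors, and Smith and Daneshkhah (2010) applied the local version to Bayesian networks.

Let $f$ and $g$ be a functioning and a genuine prior density on $\Theta=\mathbb R^k$. Their local separation on a set $A$, written $d^L_A$ by Smith and Rigat, is

$$d_A(f,g)=\operatorname{osc}_A\log(f/g),\qquad \operatorname{osc}_Au=\sup_Au-\inf_Au. \tag{1}$$

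Smith and Rigat single out three of its properties. The first is isoseparation: multiplying $f$ and $g$ by the same positive likelihood leaves (1) unchanged. The second is that marginalization does not increase separations. The third is that raising both densities to a power $\alpha>0$ multiplies (1) by $\alpha$. Consequently the power steady model of Smith (1979) and Peterka (1981) forgets its prior geometrically on every ball, whatever the data. It is natural to ask whether this list can be extended. Which operations on priors respect local separations?

The closest results known to us are of two kinds. Lemmens et al. (2018) show that the surjective isometries of the global separation on a compact space are the maps $f\mapsto L\,(f\circ\vartheta)^{\pm1}$, where $\vartheta$ is a homeomorphism. Their theorem does not cover contractions. Chambers et al. (2023) show that, on a finite space with at least three states, a continuous support-preserving distortion of probabilities that commutes with conditioning on all events has the form $f\mapsto f^\alpha L$. Related results go back to Aczél and Saaty (1983) and Genest et al. (1984). In this second group the hypotheses make the output odds on two states a function of their input odds. Separations on balls impose no such condition directly, and on the real line the conclusion is false for them.

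In this paper we prove that for $k\ge2$ balls of one radius already force the form $f^\alpha L$. The operation need only send positive continuous densities to positive continuous functions. The conclusion is stable, with a constant that depends on neither the dimension nor the radius. We then show that a similar structure survives with no uniformity over priors. For $k\ge2$, an operation preserves Hölder bounds on local separations over all bounded families of balls exactly when it has the form $f^{a(\theta)}L$ with $a$ locally Hölder, up to a locally Hölder factor that may depend arbitrarily on $f$.

Two devices in the proofs are borrowed from the Peetre–Slovák theory of local operators on smooth functions (Peetre 1960; Slovák 1988; Navarro and Sancho 2014). One is to glue functions on sets that barely touch, and the other is to glue along a convergent sequence. Here inputs and outputs are determined only up to normalization and locality is only approximate. This makes it necessary to glue around closed loops, which is where the dimension enters.

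In Sect. 2 we define updating rules and their leakage. Section 3 proves converses to the three properties above. Section 4 treats rules that preserve relative roughness, and Sect. 5 treats a scalar parameter. In Sect. 6 the results are applied to dynamic models, and Sect. 7 discusses their scope. Two lemmas are proved in the Appendix.

## 2 Updating rules and leakage

Let $\mathcal P$ be the set of strictly positive continuous functions on $\Theta=\mathbb R^k$, and let $\mathcal F\subset\mathcal P$ be the probability densities among them. The separation (1) is defined on $\mathcal P$ and ignores normalizing constants. Balls $B(\theta,\rho)$ are closed and have positive radius; by continuity, open balls give the same separations. We write

$$d_{\Theta,\rho}(f,g)=\sup_{\theta\in\Theta}d_{B(\theta,\rho)}(f,g).$$

**Definition 1** A *rule* is any map $T:\mathcal F\to\mathcal P$. It is *proper* if every $Tf$ is integrable. It is a *power rule* if there are $\alpha\in\mathbb R$ and $L\in\mathcal P$ such that $Tf\propto f^\alpha L$ for all $f\in\mathcal F$.

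**Definition 2** The *leakage* of a rule $T$ at radius $\rho$ is

$$\varepsilon_\rho(T)=\sup\{d_B(Tf,Tg):\ f,g\in\mathcal F,\ B\text{ a ball of radius }\rho,\ d_B(f,g)=0\}.$$

The condition $d_B(f,g)=0$ says that the two priors have the same conditional density given $B$. Leakage therefore measures how far a disagreement outside a ball can affect conclusions within it. It vanishes if $d_B(Tf,Tg)\le\kappa\,d_B(f,g)$ on balls of radius $\rho$ for some finite $\kappa$.

*Example 1* Power rules have no leakage. Hence, for any rule $T$ and any $\alpha$ and $L$, the triangle inequality gives

$$\varepsilon_\rho(T)\le2\sup_{f\in\mathcal F}d_{\Theta,\rho}(Tf,f^\alpha L). \tag{2}$$

*Example 2* Let $k=1$ and $Tf(\theta)=f(\max\{\theta,0\})$. This rule increases no separation on an interval, so it has no leakage. It has exponent $0$ on the negative half line and exponent $1$ on the positive one. The right-hand side of (2) is therefore infinite for all $\alpha$ and $L$.

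The proofs use logarithmic coordinates. Let $f_0$ be the standard Gaussian density, and let $\mathcal U$ be the set of continuous $u$ for which $f_0e^u$ is integrable. Write $f_u$ for the density proportional to $f_0e^u$, and put

$$Su=\log Tf_u-\log Tf_0,\qquad \Delta_{xy}u=u(x)-u(y).$$

Each $Su$ is continuous, $S0=0$, and $S(u+c)=Su$ for constants $c$. By Tietze's theorem, any continuous function on a compact subset of $\Theta$ extends to a bounded member of $\mathcal U$.

We also use three classical facts about additive functions $\Lambda:\mathbb R\to\mathbb R$. If $\Lambda$ is bounded then it is zero. If it is bounded on a nondegenerate interval then it is linear. If $|\phi(s+t)-\phi(s)-\phi(t)|\le\delta$ for all real $s,t$, then $|\phi-\Lambda|\le\delta$ for some additive $\Lambda$ (Hyers 1941).

## 3 Three converses

### 3.1 Tempering

The first theorem reverses inequality (2), up to an absolute constant.

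**Theorem 1** *Let $k\ge2$, and let $T$ be a rule whose leakage is finite at some radius. Then there are $\alpha\in\mathbb R$ and $L\in\mathcal P$ such that, for all $f\in\mathcal F$ and all $\rho>0$,*

$$d_{\Theta,\rho}(Tf,f^\alpha L)\le12\,\varepsilon_\rho(T). \tag{3}$$

*One can take $L=Tf_0/f_0^\alpha$.*

The proof rests on a configuration of three touching balls.

**Lemma 1** *Let $x,y,z$ form an equilateral triangle of side $\rho$. If $u,v,w\in\mathcal U$ satisfy $\Delta_{xy}u+\Delta_{yz}v+\Delta_{zx}w=0$, then*

$$|\Delta_{xy}Su+\Delta_{yz}Sv+\Delta_{zx}Sw|\le3\,\varepsilon_\rho(T).$$

*Proof* Put

$$B_{xy}=B(x+y-z,\rho),\quad B_{yz}=B(y+z-x,\rho),\quad B_{zx}=B(z+x-y,\rho). \tag{4}$$

The centers are at mutual distance $2\rho$, and the pairwise intersections of these balls are the single points $x$, $y$ and $z$. Define $h=u-u(y)$ on $B_{xy}$, $h=v-v(y)$ on $B_{yz}$, and $h=w-w(z)+v(z)-v(y)$ on $B_{zx}$. These definitions agree at $y$ and $z$, and by hypothesis also at $x$. Extend $h$ to a member of $\mathcal U$. The three terms in the statement are within $\varepsilon_\rho(T)$ of $\Delta_{xy}Sh$, $\Delta_{yz}Sh$ and $\Delta_{zx}Sh$ respectively, and these add to zero. □

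*Proof of Theorem 1* Fix $\rho$ with $\varepsilon=\varepsilon_\rho(T)<\infty$. Let $|x-y|=\rho$, and complete $x,y$ to an equilateral triangle $x,y,z$. For each real $s$ choose $v_s,w_s\in\mathcal U$ with $\Delta_{yz}v_s=s$ and $\Delta_{zx}w_s=-s$, taking $v_0=0$. Put $\phi(s)=\Delta_{yz}Sv_s$, so that $\phi(0)=0$.

Let $u\in\mathcal U$ and $t=\Delta_{xy}u$. Apply Lemma 1 to $(u,v_s,w_{s+t})$ and to $(0,v_{s+t},w_{s+t})$, and subtract. This gives

$$|\Delta_{xy}Su-\phi(s+t)+\phi(s)|\le6\varepsilon\qquad(s\in\mathbb R). \tag{5}$$

Every real $t$ arises from some $u$. Comparing (5) with its case $s=0$ therefore shows that $\phi$ satisfies Hyers' condition with $\delta=12\varepsilon$. Let $\Lambda_{xy}$ be an additive function at bounded distance from $\phi$. Average (5) over $s=0,t,\dots,(n-1)t$. Since $\phi(nt)/n\to\Lambda_{xy}(t)$, we obtain

$$|\Delta_{xy}Su-\Lambda_{xy}(\Delta_{xy}u)|\le6\varepsilon\qquad(u\in\mathcal U). \tag{6}$$

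This inequality determines $\Lambda_{xy}$ uniquely, and so $\Lambda_{xy}=\Lambda_{yx}$.

We next show that $\Lambda_{xy}$ does not depend on the pair. Let $x,y,z$ now be any non-collinear points with $|x-y|=|y-z|=\rho$. Together with $x+z-y$ they form a rhombus of side $\rho$. Take $u$ equal to $t$ at $y$ and to $0$ at the other three vertices. Adding (6) around the rhombus gives $|\Lambda_{xy}(t)-\Lambda_{yz}(t)|\le24\varepsilon$ for all $t$, so $\Lambda_{xy}=\Lambda_{yz}$. The collinear case follows by using a third segment at $y$. Any two points are joined by a path with steps of length $\rho$. Hence all the $\Lambda_{xy}$ equal one function $\Lambda$.

If $|x-y|\le2\rho$, some point is at distance $\rho$ from both $x$ and $y$. Two applications of (6) then give

$$|\Delta_{xy}Su-\Lambda(\Delta_{xy}u)|\le12\varepsilon. \tag{7}$$

Take $u$ nonconstant on a ball of radius $\rho$. Since $Su$ is bounded on that ball, (7) shows that $\Lambda$ is bounded on a nondegenerate interval. Thus $\Lambda(t)=\alpha t$ for some $\alpha$, and (7) with $u=\log(f/f_0)$ is (3) at radius $\rho$.

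Finally, suppose that another radius of finite leakage gives the exponent $\alpha'$. On a ball of the smaller radius, the oscillation of $(\alpha-\alpha')u$ is bounded uniformly in $u\in\mathcal U$. Hence $\alpha=\alpha'$. □

### 3.2 Isoseparation

**Corollary 1** *Let $k\ge2$, and fix $\rho>0$ and $\kappa\ge0$.*

*(a) A rule satisfies $d_B(Tf,Tg)\le\kappa\,d_B(f,g)$ for all $f,g\in\mathcal F$ and all balls of radius $\rho$ if and only if it is a power rule with $|\alpha|\le\kappa$.*

*(b) A proper rule satisfies $d_B(Tf,Tg)=d_B(f,g)$ for all such $f,g,B$ if and only if $Tf\propto fL$ for a fixed $L\in\mathcal P$.*

*Proof* A power rule multiplies every separation by $|\alpha|$. Conversely, either condition gives $\varepsilon_\rho(T)=0$. By (3), $Tf/(f^\alpha L)$ is then locally constant and hence constant. This proves (a), and in (b) it leaves $\alpha=\pm1$. If $\alpha=-1$, take $f\propto\min\{L,f_0\}$. Then $L/f$ is bounded away from zero, so $T$ is not proper. □

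The glued priors in Lemma 1 need not be smooth. Under a bound in terms of separations, it is nevertheless enough to know the rule on smooth priors.

**Corollary 2** *Let $k\ge2$, and let $T$ map the infinitely differentiable members of $\mathcal F$ into $\mathcal P$. Suppose that $d_B(Tf,Tg)\le\kappa\,d_B(f,g)+\varepsilon$ for all such $f,g$ and all balls of one radius $\rho$, where $\kappa,\varepsilon\ge0$. Then there are $\alpha$ and $L$ with $d_{\Theta,\rho}(Tf,f^\alpha L)\le12\varepsilon$ for all such $f$.*

*Proof* Continuous functions on $\mathbb R^k$ can be uniformly approximated by smooth ones. So for $\delta>0$ we can assign to each $f\in\mathcal F$ a smooth $\tilde f\in\mathcal F$ with $d_\Theta(f,\tilde f)\le\delta$, taking $\tilde f=f$ when $f$ is smooth. The rule $f\mapsto T\tilde f$ has leakage at most $\varepsilon+2\kappa\delta$ at radius $\rho$, so Theorem 1 applies. The last argument in its proof, with $u$ smooth, shows that $\alpha$ does not depend on $\delta$. Neither does $L=Tf_0/f_0^\alpha$. Let $\delta\to0$. □

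### 3.3 Marginalization

Let a nuisance parameter $\zeta$ range over a compact metric space $Z$ carrying a Borel probability measure. Let $\mathcal F_Z$ be the set of positive continuous densities on $\Theta\times Z$, and give $C(Z)$ the supremum norm. Marginalization is a map $T:\mathcal F_Z\to\mathcal P$ satisfying

$$d_B(Tf,Tg)\le d_{B\times Z}(f,g)\quad\text{for all }f,g\in\mathcal F_Z\text{ and all balls }B. \tag{8}$$

**Theorem 2** *Let $k\ge2$, and let $T:\mathcal F_Z\to\mathcal P$ be any map.*

*(a) Suppose that, for every ball $B$, $d_{B\times Z}(f,g)=0$ implies $d_B(Tf,Tg)=0$. Then there are $\alpha\in\mathbb R$ and maps $\Psi_\theta:C(Z)\to\mathbb R$ such that*

$$Tf(\theta)\propto\exp\Psi_\theta(\log f(\theta,\cdot)),\qquad \Psi_\theta(\xi+c)=\Psi_\theta(\xi)+\alpha c\quad(c\in\mathbb R). \tag{9}$$

*(b) $T$ satisfies (8) if and only if it has a representation (9) in which every $\Psi_\theta$ is $1$-Lipschitz.*

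*Proof* Define $\mathcal U$ and $S$ as before, with $u$ now a function on $\Theta\times Z$, and write $u_x=u(x,\cdot)$. A bounded $u$ can be given arbitrary sections at finitely many points.

(a) Let $x\ne y$, and suppose that $u_x=v_x$ and $u_y=v_y$. Use the balls (4) with $\rho=|x-y|$. There is $h\in\mathcal U$ equal to $u$ on $B_{xy}\times Z$ and to $v$ on $(B_{yz}\cup B_{zx})\times Z$. The hypothesis gives $\Delta_{xy}Su=\Delta_{xy}Sh=\Delta_{xy}Sv$. Thus $\Delta_{xy}Su=\phi_{xy}(u_x,u_y)$ for a function $\phi_{xy}$ with $\phi_{xy}(0,0)=0$.

For distinct $x,y,z$, the identity $\Delta_{xy}=\Delta_{xz}-\Delta_{yz}$ yields

$$\phi_{xy}(\xi,\xi')=\phi_{xz}(\xi,0)-\phi_{yz}(\xi',0).$$

Taking $\xi'=0$ shows that $\psi_x(\xi)=\phi_{xz}(\xi,0)$ does not depend on $z\ne x$. It follows that $Su(\theta)-\psi_\theta(u_\theta)$ is constant in $\theta$.

Since $S(u+c)=Su$, we have

$$\psi_x(\xi+c)-\psi_x(\xi)=\psi_y(\xi'+c)-\psi_y(\xi')$$

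for all $x\ne y$ and all $\xi,\xi'$. The common value $\Lambda(c)$ depends only on $c$ and is additive. For $u=\tanh\theta_1$, the continuous function $Su$ equals $\Lambda(\tanh\theta_1)$ plus a constant. Hence $\Lambda(c)=\alpha c$. Now (9) holds with $\Psi_\theta=\psi_\theta+\log Tf_0(\theta)-\alpha\log f_0(\theta)$.

(b) Assume (8), so that (a) applies. For $x\neq y$ choose a continuous $\lambda:\Theta\to[0,1]$ with $\lambda(x)=1$ and $\lambda(y)=0$. Put $u=\lambda\xi+(1-\lambda)\xi'$ and $v=\xi+\xi'-u$. Then $|u-v|\le\|\xi-\xi'\|$, so (8) gives

$$\psi_x(\xi)-\psi_x(\xi')+\psi_y(\xi)-\psi_y(\xi')=\Delta_{xy}(Su-Sv)\le2\|\xi-\xi'\|.$$

The map $\theta\mapsto\psi_\theta(\xi)$ is continuous, because up to a constant it is the image under $S$ of the function $(\theta,\zeta)\mapsto\xi(\zeta)$. Letting $y\to x$ proves the Lipschitz bound.

Conversely, if $d_{B\times Z}(f,g)=2\delta$, then $|\log f-\log g-c|\le\delta$ on $B\times Z$ for some constant $c$. By (9) and the Lipschitz bound, $\log(Tf/Tg)$ is within $\delta$ of a constant on $B$. This is (8). □

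*Example 3* Both marginalization and profiling have $\alpha=1$. For any map satisfying (8) with $\alpha=1$, subtracting the midrange of $\xi-\xi'$ gives $\Psi_\theta(\xi)-\Psi_\theta(\xi')\le\max(\xi-\xi')$. Therefore

$$Tf(\theta)\propto\min_{\xi\in C(Z)}\ \max_{\zeta\in Z}\ f(\theta,\zeta)\,e^{\Psi_\theta(\xi)-\xi(\zeta)}.$$

Every such way of removing a nuisance parameter is thus a lower envelope of weighted profiles. This last step is the standard representation of translation-equivariant nonexpansive functionals (Crandall and Tartar 1980; Rubinov and Singer 2001).

*Example 4* Let $k\ge2$, and let $T:\mathcal F^m\to\mathcal P$ pool the priors of $m$ experts. Suppose that, for each ball, the conditional density of the pool depends only on the experts' conditional densities on that ball. Take $Z=\{1,\dots,m\}$ with the uniform measure, and apply $T$ to the normalized sections of a joint density. In the proof of (a), $c$ may now be any vector in $\mathbb R^m$. So $\psi_\theta=\Lambda$ is additive on $\mathbb R^m$ and linear along each axis. Hence

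$$T(f_1,\dots,f_m)\propto L\prod_{i=1}^mf_i^{\alpha_i}.$$

This derives the logarithmic form of the pool without assuming that it commutes with Bayesian updating, the axiom studied by Genest et al. (1986).

## 4 Roughness and local exponents

Smith and Rigat (2012, Theorem 1) show that similarly rough priors have separations of order $\rho^\gamma$ on balls of radius $\rho$, where $\gamma=p/2$ in their notation. Their posterior convergence rates rest on this estimate. We now ask only that a rule preserve estimates of this kind, with constants that may depend in any way on the priors.

Fix $0<\gamma\le1$, and write $r(B)$ for the radius of $B$. A family of balls is *bounded* if its union is bounded.

**Definition 3** Functions $f,g\in\mathcal P$ are *$\gamma$-close* on a family of balls $\mathcal B$ if there is $M<\infty$ with $d_B(f,g)\le M\,r(B)^\gamma$ for all $B\in\mathcal B$.

**Theorem 3** *Let $k\ge2$. For a rule $T$ the following are equivalent.*

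*(i) Whenever $f,g\in\mathcal F$ are $\gamma$-close on a bounded family $\mathcal B$, so are $Tf$ and $Tg$.*

*(ii) Whenever $d_B(f,g)=0$ for all $B$ in a bounded family $\mathcal B$, the functions $Tf$ and $Tg$ are $\gamma$-close on $\mathcal B$.*

*(iii) There are $L\in\mathcal P$ and a locally $\gamma$-Hölder function $a$ such that, for every $f\in\mathcal F$,*

$$Tf(\theta)=f(\theta)^{a(\theta)}L(\theta)\,e^{R_f(\theta)} \tag{10}$$

*with $R_f$ locally $\gamma$-Hölder.*

*The function $a$, which we call the local exponent of $T$, is unique.*

The following two lemmas are proved in the Appendix. The first says that equal increments of nearby inputs produce almost equal increments of the outputs. The second supplies test functions that are rough at every location and scale.

**Lemma 2** *Let $k\ge2$ and assume (ii). For $u,v\in\mathcal U$ and a compact set $K$, there are $M<\infty$ and a finite set $N$ with the following property. If $x,y,x',y'\in K\setminus N$ lie in a ball of radius $r$ and $\Delta_{xy}u=\Delta_{x'y'}v$, then*

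$$|\Delta_{xy}Su-\Delta_{x'y'}Sv|\le Mr^\gamma.$$

**Lemma 3** *Let $(\omega_j)_{j\ge0}$ be a positive nonincreasing sequence tending to zero. There is a bounded continuous $v$ such that $\operatorname{osc}_Bv>\omega_j$ for every $j$ and every ball $B$ of radius $2^{-j}$.*

*Proof of Theorem 3* Clearly (i) implies (ii). To see that (iii) implies (i), put $h=\log(f/g)$. Then $\log(Tf/Tg)=ah+R_f-R_g$, and

$$\operatorname{osc}_B(ah)\le\sup_B|a|\operatorname{osc}_Bh+\sup_B|h|\operatorname{osc}_Ba.$$

Now assume (ii). Write $r_j=2^{-j}$ and $B_j(\theta)=B(\theta,r_j)$. Call a sequence $\omega$ *slow* if it is as in Lemma 3 and $\omega_{j+1}\ge2^{-\gamma/2}\omega_j$ for all $j$. Every nonnegative sequence $b_j\to0$ is strictly dominated by a slow one, namely

$$\omega_j=\sup_{i\ge0}\,(b_i+2^{-i})\,2^{-\gamma\max\{j-i,0\}/2}. \tag{11}$$

Fix a ball $K$, a slow sequence $\omega$, and the corresponding $v$ of Lemma 3. Let $K'$ be the closed $1$-neighborhood of $K$. Since $k\ge2$, removing a finite set from a ball leaves a connected dense subset. Hence

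$$v(B_j(\theta)\setminus N)\text{ is an interval of length greater than }\omega_j\text{ for every finite }N. \tag{12}$$

Constants denoted by $C$ or $C_u$ may depend on $K$, $\omega$ and $v$, but not on $j$ or on $\theta\in K$.

*Step 1: a slope on each ball.* Take $M,N$ from Lemma 2 for $v,v,K'$. Let $\theta\in K$ and $B=B_j(\theta)$. By (12) we can choose points $x_t\in B\setminus N$, for $0\le t\le\omega_j$, with $v(x_t)=v(x_0)+t$. Put

$$a_j(\theta)=\frac{Sv(x_{\omega_j})-Sv(x_0)}{\omega_j},\qquad \chi(t)=Sv(x_t)-Sv(x_0)-a_j(\theta)t.$$

The function $\chi$ is bounded and vanishes at $0$ and $\omega_j$. By Lemma 2,

$$|\chi(t+s)-2\chi(t)+\chi(t-s)|\le Mr_j^\gamma$$

whenever $t\pm s\in[0,\omega_j]$. Choose $s$ to be the distance from $t$ to the nearer endpoint. Then $2|\chi(t)|\le\sup|\chi|+Mr_j^\gamma$, and so $\sup|\chi|\le Mr_j^\gamma$. This is the simplest case of the estimate of Whitney (1957).

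Let $u\in\mathcal U$, and take $M',N'$ from Lemma 2 for $u,v,K'$. Suppose that $x,y\in B\setminus N'$ and $t=\Delta_{xy}u\in[0,\omega_j]$. By (12) there are $x',y'\in B\setminus(N\cup N')$ with $\Delta_{x'y'}v=t$. Lemma 2 gives

$$|\Delta_{xy}Su-\Delta_{x'y'}Sv|\le M'r_j^\gamma,\qquad |\Delta_{x'y'}Sv-\Delta_{x_tx_0}Sv|\le Mr_j^\gamma.$$

Together with the bound on $\chi$, these yield

$$|\Delta_{xy}Su-a_j(\theta)\Delta_{xy}u|\le(M'+2M)r_j^\gamma. \tag{13}$$

By antisymmetry and continuity in $x,y$, (13) holds for all $x,y\in B$ with $|\Delta_{xy}u|<\omega_j$.

*Step 2: the slopes converge.* Choose $x,y\in B_{j+1}(\theta)$ with $\Delta_{xy}v=\omega_{j+1}/2$. Applying (13) with $u=v$ at levels $j$ and $j+1$ gives

$$|a_j(\theta)-a_{j+1}(\theta)|\le Cr_j^\gamma/\omega_j.$$

Since $\omega$ is slow, successive bounds have ratio at most $2^{-\gamma/2}$. So $a_j(\theta)$ has a limit $a(\theta)$, and $|a(\theta)-a_j(\theta)|\le Cr_j^\gamma/\omega_j$ with a larger $C$. Substitution in (13) gives

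$$|\Delta_{xy}Su-a(\theta)\Delta_{xy}u|\le C_ur_j^\gamma\quad\text{if }\theta\in K,\ x,y\in B_j(\theta),\ |\Delta_{xy}u|<\omega_j. \tag{14}$$

The value $a(\theta)$ does not depend on the choices made. Suppose that another ball containing $\theta$ and another slow sequence $\tilde\omega$ give the value $\tilde a(\theta)$. Apply both versions of (14) to $u=v$ and to a pair in $B_j(\theta)$ with $\Delta_{xy}v=\min\{\omega_j,\tilde\omega_j\}/2$. This increment is at least a positive constant times $r_j^{\gamma/2}$. Hence $|a(\theta)-\tilde a(\theta)|=O(r_j^{\gamma/2})$, which tends to zero. Thus $a$ is defined on all of $\Theta$, and (14) holds for every ball $K$ and every slow $\omega$.

*Step 3: $a$ is locally Hölder.* Let $\theta,\theta'\in K$ with $|\theta-\theta'|\le r_{j+1}$, so that $B_{j+1}(\theta')\subset B_j(\theta)$. Apply (14) on both balls, with $u=v$ and a pair in the smaller ball whose increment is $\omega_{j+1}/2$. This gives $|a(\theta)-a(\theta')|\le Cr_j^\gamma/\omega_j$. Put

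$$H_j=r_j^{-\gamma}\sup\{|a(\theta)-a(\theta')|:\theta,\theta'\in K,\ |\theta-\theta'|\le r_{j+1}\}.$$

We have shown that $H_j\omega_j$ is bounded for every slow $\omega$. If $H_j\to\infty$ along a subsequence, take $b_j=H_j^{-1/2}$ on that subsequence and $b_j=0$ elsewhere. Then (11) gives a slow sequence for which $H_j\omega_j$ is unbounded. Hence $H_j$ is bounded, and $a$ is $\gamma$-Hölder on $K$.

*Step 4: the remainder.* Given $u\in\mathcal U$, apply (11) to $b_j=\sup_{\theta\in K}\operatorname{osc}_{B_j(\theta)}u$, which tends to zero by uniform continuity. For the resulting $\omega$, the restriction on $\Delta_{xy}u$ in (14) always holds. By Step 3,

$$\Delta_{xy}(au)-a(\theta)\Delta_{xy}u=O(r_j^\gamma)$$

uniformly for $\theta\in K$ and $x,y\in B_j(\theta)$. So $Su-au$ is locally $\gamma$-Hölder. Taking $u=\log(f/f_0)$ gives (10), with $L=Tf_0/f_0^a$ and $R_f=Su-au$.

For uniqueness, take $v$ from Lemma 3 with $\omega_j=r_j^{\gamma/2}$, so that $v$ is $\gamma$-Hölder on no ball. Suppose that $a$ and $\tilde a$ both satisfy (iii). Comparing (10) for $f_v$ and $f_0$ shows that $(a-\tilde a)v$ is locally $\gamma$-Hölder. Division by $a-\tilde a$ gives a contradiction near any point where $a\ne\tilde a$. □

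Estimate (14) resembles the definition of a controlled path (Gubinelli 2004), whose coefficient is likewise identifiable when the reference function is sufficiently rough. Here the estimate is a conclusion, and one coefficient serves for all inputs.

The factor $e^{R_f}$ has little effect on concentrated posteriors. The following bound is a variant of Theorem 2 of Smith and Rigat (2012), with $d_V(g,h)=\int|g-h|$.

**Corollary 3** *Let $T$ satisfy (10), let $f\in\mathcal F$, and let $K$ be compact. There is $M<\infty$ with the following property. Suppose that $g_n\propto p_n\,Tf$ and $h_n\propto p_n\,f^aL$ are probability densities, for any likelihood $p_n\ge0$, with laws $G_n$ and $H_n$. Then for every ball $B\subset K$,*

$$d_V(g_n,h_n)\le e^{Mr(B)^\gamma}-1+2G_n(B^c)+2H_n(B^c).$$

*Proof* Choose $M$ with $\operatorname{osc}_BR_f\le Mr(B)^\gamma$ for all $B\subset K$. The bound is trivial if $B$ has posterior mass zero. Otherwise, conditioning on $B$ moves $g_n$ and $h_n$ by $2G_n(B^c)$ and $2H_n(B^c)$ in $d_V$. The ratio of the conditional densities is proportional to $e^{R_f}$ and has mean one under $H_n(\cdot\mid B)$. It therefore differs from one by at most $e^{Mr(B)^\gamma}-1$. □

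## 5 Scalar parameters

Example 2 shows that Theorem 1 fails for $k=1$. So does Theorem 3: that rule satisfies (i), but by the uniqueness argument its local exponent would have to jump at zero. We now find all rules on the line that multiply separations by at most a given factor.

For a right-continuous function $a$ of bounded variation on $\mathbb R$, put

$$V(a)=|a(-\infty)|+\operatorname{Var}(a)+|a(+\infty)|,$$

where $\operatorname{Var}$ denotes total variation. For continuous $u$ and $x<y$ define

$$\int_x^ya\,du=a(y)u(y)-a(x)u(x)-\int_{(x,y]}u\,da, \tag{15}$$

with the usual change of sign when the limits are reversed.

**Theorem 4** *Let $k=1$ and $\kappa\ge0$. A rule satisfies $d_I(Tf,Tg)\le\kappa\,d_I(f,g)$ for all $f,g\in\mathcal F$ and all compact intervals $I$ if and only if*

$$Tf(\theta)\propto L(\theta)\exp\int_0^\theta a\,d\log f \tag{16}$$

*for some $L\in\mathcal P$ and some right-continuous $a$ with $V(a)\le2\kappa$. In particular, the smallest admissible $\kappa$ for the rule (16) is $V(a)/2$.*

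*Proof* The expression (15) integrates $u$ against a signed measure on $[x,y]$ of total mass zero and norm at most $V(a)$. Hence

$$\Big|\int_x^ya\,du\Big|\le\tfrac12V(a)\operatorname{osc}_{[x,y]}u. \tag{17}$$

This shows that (16) is continuous in $\theta$, and it proves sufficiency.

For necessity, fix a compact interval $J$. The increments of $Su$ on $J$ depend only on the restriction of $u$ to $J$. Comparison with $S0=0$ shows that $Su$ is Lipschitz on $J$ whenever $u$ is. Let $\Phi_p\in L^\infty(J)$ be the derivative of $Su$ for $u(\theta)=p\theta$. Then $\Phi_0=0$ and $\|\Phi_p-\Phi_q\|_\infty\le\kappa|p-q|$. If $u$ is piecewise linear, then $(Su)'=\Phi_p$ almost everywhere on each piece of slope $p$.

Divide $J$ into $2n$ equal pieces. Let $u_n$ start at zero and have slopes $p$ and $q$ alternately. Then $u_n$ converges uniformly on $J$ to a function of slope $(p+q)/2$. By hypothesis, the increments of $Su_n$ converge to the corresponding integrals of $\Phi_{(p+q)/2}$. They also converge to the integrals of $(\Phi_p+\Phi_q)/2$, because the indicator of the odd-numbered pieces converges weakly in $L^2(J)$ to $1/2$. Thus

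$$\Phi_{(p+q)/2}=(\Phi_p+\Phi_q)/2.$$

By continuity in $p$, $\Phi_p=pa$ with $a=\Phi_1$. This function is the same almost everywhere as $J$ grows. For piecewise linear $u$ we obtain

$$Su(y)-Su(x)=\int_x^ya(\theta)u'(\theta)\,d\theta. \tag{18}$$

It follows that $|\int_Jau'|\le\kappa\operatorname{osc}_Ju\le2\kappa\sup|u|$. By piecewise linear interpolation, the same holds for all compactly supported $C^1$ functions $u$ on $\mathbb R$. So the distributional derivative of $a\mathbf 1_J$ is a measure of norm at most $2\kappa$. Hence $a$ has a right-continuous version which, for every $J=[x,y]$, satisfies

$$|a(x)|+\operatorname{Var}_{(x,y)}(a)+|a(y-)|\le2\kappa.$$

Letting $J$ increase to $\mathbb R$ gives $V(a)\le2\kappa$.

The right-hand side of (18) equals $\int_x^ya\,du$. By the hypothesis and (17), both this integral and $Su(y)-Su(x)$ are continuous under uniform convergence of $u$ on $[x,y]$. They therefore agree for all $u\in\mathcal U$, which is (16). The rule determines $a$ through (18), so the last assertion follows. □

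## 6 Application to dynamic models

Consider a forecasting scheme $f_t\propto p_t\,Tf_{t-1}$, where $p_t$ is a positive continuous likelihood, $T$ is the evolution step, and the densities can be normalized. By isoseparation, only $T$ changes local separations. For $k\ge2$, Corollary 1 shows that an evolution contracting them on all balls of one radius, for all pairs of beliefs, must be a power rule. Apart from the fixed factor $L$ and the possibility of a nonpositive exponent, the power steady model is thus the only scheme with the one-step forgetting property exhibited in Example 4 of Smith and Rigat (2012).

*Example 5* (Component discounting) Dynamic linear models often give their components different discount factors (West and Harrison 1997). Let $k\ge2$, and suppose that $T$ sends $N(m,I)$ to $N(m,\operatorname{diag}(1/\alpha_i))$ for every $m$. For $u=m^{\mathrm T}\theta$,

$$Su-\alpha u=\sum_i(\alpha_i-\alpha)m_i\theta_i+\text{constant}.$$

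If the leakage is finite, Theorem 1 bounds the oscillation of this function on a ball uniformly in $m$, so all the $\alpha_i$ are equal. Unequal discounts therefore cause infinite leakage at every radius, however the evolution is extended to the other priors in $\mathcal F$.

*Example 6* (Random walks and restarts) Let $k\ge2$. A Gaussian random walk step of variance $\tau^2>0$ sends $N(m,\sigma^2I)$ to $N(m,(\sigma^2+\tau^2)I)$. Varying $m$ in (3), finite leakage would force $\alpha=\sigma^2/(\sigma^2+\tau^2)$ for every $\sigma$. So the leakage is infinite. The outputs are smooth, however, so Theorem 3 holds with $a=0$.

The restart rule $Tf=(1-\eta)f+\eta f_0$, with $0<\eta<1$, fails even condition (ii). Take $f$ to be $\gamma$-Hölder on no ball, and let $g=f/2$ on a ball $B$. On $B$ the ratio $Tf/Tg$ is a smooth function of $f/f_0$ with positive derivative, so it is not $\gamma$-Hölder there.

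*Example 7* (State-dependent discounting) Let $k=1$ and $0<\alpha_1<\alpha_2<1$, and let $\pi(\theta)$ be the point of $[b,c]$ nearest to $\theta$. The evolution

$$Tf(\theta)=f(\theta)^{\alpha_1}f(\pi(\theta))^{\alpha_2-\alpha_1}$$

has a longer memory inside $[b,c]$ than outside it. It is of the form (16) with $a=\alpha_1+(\alpha_2-\alpha_1)\mathbf 1_{[b,c)}$, so its contraction coefficient is exactly $\alpha_2$. More generally, a nonnegative unimodal $a$ has coefficient $\sup a$. By contrast, let $a$ equal $\alpha$ on two separated intervals and vanish elsewhere. The coefficient is then $2\alpha$, so for $1/2<\alpha<1$ the evolution increases some separations although every local discount is below one.

## 7 Discussion

For parameters of dimension at least two, tempered Bayes updates are the only rules that do not increase local separations. Allowing a compact nuisance parameter adds only the pointwise reductions of Theorem 2. The reason is geometric. Two points can be joined by two chains of balls that meet only at their ends, and one prior can be made to imitate a different prior along each chain. The output odds between the endpoints can then depend only on the input odds. On the line there is only one route, and the rules of Theorem 4 exploit this.

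The results concern rules defined on rich classes of positive continuous priors. They do not classify rules defined only on a conjugate family. On smooth priors alone, zero leakage does not force a power rule, as $Tf=f\exp(-|\nabla\log f|^2)$ shows. This is why Corollary 2 assumes a bound in terms of separations. Theorem 3 uses arbitrary bounded families of balls, and we make no claim about rules that preserve closeness only on the family of all balls centered in a given set. Finally, we do not know the best constant in (3).

## 8 Appendix

*Proof of Lemma 2* We first construct chains of balls, then prove a two-point estimate, and then deduce the lemma.

*Chains.* Let $e_1,e_2$ be the first two coordinate vectors. For $m\in\mathbb Z$ put $s_m=(9/10)^{|m|}$. For $i\in\{-1,0,1\}$ put

$$\Gamma_i=\{-e_1,e_1\}\cup\bigcup_{m\in\mathbb Z}B\big(\operatorname{sign}(m)(1-s_m)e_1+is_me_2,\ s_m/8\big).$$

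Each $\Gamma_i$ is compact. Its consecutive balls intersect, they converge to $\pm e_1$ as $m\to\pm\infty$, and the $\gamma$th powers of their radii are summable. On the balls of $\Gamma_i$, the ratio $\theta_2/(1-|\theta_1|)$ is within $2/7$ of $i$. So the three chains meet only at $\pm e_1$.

By a similarity, any two distinct points $x,y$ are joined by three such chains. Each has diameter $O(|x-y|)$ and satisfies $\sum r(B)^\gamma=O(|x-y|^\gamma)$. Any third point is avoided by at least two of them.

*Two-point estimate.* Let $u,v\in\mathcal U$. Let $x_n,y_n\to\theta^*$, with all these points different from $\theta^*$, and suppose that $\Delta_{x_ny_n}u=\Delta_{x_ny_n}v$ for all $n$. We claim that

$$\Delta_{x_ny_n}(Su-Sv)=O(|x_n-y_n|^\gamma). \tag{19}$$

If not, pass to a subsequence along which $x_n\ne y_n$ and $|\Delta_{x_ny_n}(Su-Sv)|/|x_n-y_n|^\gamma\to\infty$. Join $x_n$ to $y_n$ by two of the three chains, $C_n$ and $C_n'$, both avoiding $\theta^*$. The compact sets $C_n\cup C_n'$ shrink to $\theta^*$ without containing it. After passing to a further subsequence they are therefore pairwise disjoint. Define

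$$w=u-u(y_n)\text{ on }C_n,\qquad w=v-v(y_n)\text{ on }C_n',\qquad w(\theta^*)=0.$$

The definitions agree at $x_n$ and $y_n$. The function $w$ is continuous on its compact domain, including at $\theta^*$, so it extends to a member of $\mathcal U$.

Apply (ii) to $f_w$ and $f_u$, with the family of the balls forming all the chains $C_n$. This gives one constant $M$ such that $\operatorname{osc}_B(Sw-Su)\le Mr(B)^\gamma$ on all these balls. Sum along $C_n$, using the continuity of $Sw-Su$ at its ends. We obtain $\Delta_{x_ny_n}(Sw-Su)=O(|x_n-y_n|^\gamma)$. The chains $C_n'$ give the same bound for $Sw-Sv$. Subtracting gives a contradiction, which proves (19).

*Conclusion.* Suppose that the lemma is false. We can then choose recursively pairwise disjoint sets $Q_n=\{x_n,y_n,x_n',y_n'\}\subset K$, each lying in a ball $D_n$ of radius $\rho_n$, such that

$$t_n:=\Delta_{x_ny_n}u=\Delta_{x_n'y_n'}v,\qquad |\Delta_{x_ny_n}Su-\Delta_{x_n'y_n'}Sv|>n\rho_n^\gamma. \tag{20}$$

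Since $Su$ and $Sv$ are bounded on $K$, $\rho_n\to0$. Pass to a subsequence along which $Q_n$ converges to a point $\theta^*$, and discard the at most one set containing $\theta^*$. Then $t_n\to0$.

Choose points $p_n,q_n\in D_n$, all distinct and outside the countable set $\{\theta^*\}\cup\bigcup_mQ_m$. By Tietze's theorem there is $w\in\mathcal U$ equal to $t_n$ at $x_n,p_n$ and to $0$ at $y_n,q_n,\theta^*$. This is consistent even when $x_n=y_n$, since then $t_n=0$. Define $w'$ in the same way using $x_n',y_n'$.

Write $\approx$ for equality up to $O(\rho_n^\gamma)$. By (19),

$$\Delta_{x_ny_n}Su\approx\Delta_{x_ny_n}Sw\approx\Delta_{p_nq_n}Sw\approx\Delta_{p_nq_n}Sw'\approx\Delta_{x_n'y_n'}Sw'\approx\Delta_{x_n'y_n'}Sv.$$

The second step compares $w$ with the zero function on the pairs $(x_n,p_n)$ and $(y_n,q_n)$. The fourth does the same for $w'$ on $(x_n',p_n)$ and $(y_n',q_n)$. This contradicts (20). □

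*Proof of Lemma 3* We use a Weierstrass series. Put $c_m=2\omega_0\,4^{-m}$ and

$$v(\theta)=\sum_{m\ge0}c_m\cos(2\pi\theta_1/\ell_m).$$

Choose the periods $\ell_m>0$ recursively, subject to two conditions. First, $\ell_m\le2^{-j}$ for each of the finitely many $j$ with $\omega_j\ge c_{m+1}$. Second, the sum of the earlier terms has oscillation at most $c_m/3$ over every $\theta_1$-interval of length $\ell_m$.

On such an interval the $m$th term has oscillation $2c_m$, while the later terms together have oscillation at most $2c_m/3$. So $v$ has oscillation at least $c_m$ there. Given $j$, take $m$ with $c_{m+1}\le\omega_j<c_m$. Every ball of radius $2^{-j}$ contains a segment of length $\ell_m$ parallel to the first axis. The oscillation of $v$ on the ball is therefore at least $c_m>\omega_j$. □
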